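# The Minimal Number of Hessians for the Recovery of Entangled Weights: A Phase Transition at $D\times m_L$ Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiedler, Fornasier, Klock and Rauchensteiner approximate the entangled weights of a network with $D$ inputs, $m$ neurons and $m_L$ outputs from about $m/m_L$ finite difference Hessians. They observe that their method works up to $m\approx D\times m_L$. We determine, up to constants, how many Hessians any method needs to reach arbitrary accuracy on generic wide tanh networks of fixed depth $L\ge3$ with $m\le cD^2$. Below a constant times $Dm_L$ neurons, one Hessian determines the entangled weights locally. Above another constant times $Dm_L$, the required number jumps to order $m/D$, which is $m_L$ times the bound given by counting degrees of freedom. The lower bound holds for adaptive randomized algorithms with exact samples and an arbitrarily good initial guess, however tightly the samples concentrate. For layers wider than about $D^2/2$, the count $m/m_L$ cannot be lowered nonadaptively by more than a logarithmic factor.

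## 1 Introduction

A basic question about deep networks is what finitely many input-output pairs reveal about their weights. In this paper we consider networks $f=y^{[L]}:\mathbb R^D\to\mathbb R^{m_L}$ of the type
$$y^{[0]}(x)=x,\qquad y^{[\ell]}=g(W_\ell^\top y^{[\ell-1]}+\tau_\ell),\qquad g=\tanh .$$
Throughout, $D\ge2$, $L\ge3$, and all hidden layers have width $n$. The number of neurons is $m=(L-1)n+m_L$.

### 1.1 Entangled weights and the cost of sampling

The *entangled weight* of a neuron is the gradient of its preactivation at a reference point, which we take to be the origin. In the first layer it is the ordinary weight vector. The notion was introduced in [6] and extended to all depths by Fiedler, Fornasier, Klock and Rauchensteiner [4]. Their algorithm computes $N_H\approx m/m_L$ Hessians at tightly concentrated points, applies principal component analysis, and searches the resulting space for rank-one matrices. Each Hessian costs $\mathcal O(D^2)$ evaluations, whence their bound of $\mathcal O(D^2\times m)$ nonadaptive samples.

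In their experiments with hidden layers much wider than the input, recovery deteriorates near $m=D\times m_L$.

### 1.2 Scope of the paper: the minimal number of Hessians

We ask how far $N_H$ can be lowered, and whether the scale $D\times m_L$ matters beyond one particular algorithm. We keep the sampling scheme of [4], namely finite difference stencils in a bounded domain. Their locations, their step sizes and the processing of the sampled values are arbitrary.

### 1.3 State of the art

Generic tanh networks are determined, up to symmetries, by their complete input-output map [3, 13]. Grohs and Trödler [8] show that $2p+1$ generic samples identify a regular tanh network with $p$ parameters stably. In our setting $p$ has order $m^2$. For shallow networks, Hessian methods have guarantees up to nearly $D^2$ neurons [5, 9].

On the negative side, [7] proves exponential worst-case lower bounds for approximating tanh networks from quantized samples, using localized bumps. This does not concern generic networks or exact data. For the recovery of entangled weights we know of no earlier lower bound beyond counting degrees of freedom.

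The closest work in technique is on memory capacity. Madden [10] interpolates generic data by proving that the Jacobian with respect to one layer is surjective, and [15] treats several outputs by reserving neurons for each. We use both ideas. However, interpolation on each fixed sample set gives no lower bound here, since the remaining ambiguity could vanish as the points collide. This is the limit that [4] exploits, and Theorem 10 shows that it can be very informative. We need interpolation that is uniform over all collisions.

### 1.4 Contributions of this paper

Let $n\ge3D$ and $m_L\le D$, and let $c>0$ be a small absolute constant. Theorems 4 and 10 give the following picture.

| Regime | Number of Hessians |
|---|---|
| $m\le cDm_L$ | one suffices locally |
| $n\ge 2(D+1)m_L$ | more than $n/(6(D+1))$ are necessary |
| $m\le cD^2$ | $\mathcal O(m/D)$ suffice locally |
| $n\ge\binom{D+2}2$ | more than $n/(12m_L\ln(D+1))$ are necessary if nonadaptive |

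At fixed depth, this has three consequences.

- When the width grows by a constant factor across $Dm_L$, the number of Hessians jumps from $1$ to more than $m_L/3$.
- From the jump up to $m=cD^2$, the answer is $\Theta(m/D)$. Neither natural count gives this order throughout the range: the entangled weights alone suggest $m/(Dm_L)$, and all parameters together suggest $m^2/(D^2m_L)$.
- In this range the choice $N_H\approx m/m_L$ of [4] can be lowered by a factor of order $D/m_L$ at most, so it is optimal when $m_L$ is proportional to $D$. For scalar outputs the last row forces $\Omega(D^2m/\ln D)$ evaluations, although it lies beyond the range where the rank-one search of [4] applies.

The reason for the jump is that $(D+1)m_L$ neurons in the last hidden layer can, to first order, multiply every feature of the preceding layer by every affine function, separately in each output. We prove that these products can imitate anything that $n/(6(D+1))$ stencils see.

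### 1.5 Organization of the paper

Section 2 defines the sampling model and computes the derivatives of the network. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 lists open problems.

### 1.6 Notation

We identify vectors with linear forms and symmetric tensors with homogeneous polynomials, so that $v\otimes v$ is also written $v^2$. The pseudoinverse of $M$ is $M^\dagger$. A finite set $\mathcal M\subset\mathbb N_0^D$ is a *lower set* if it is closed under decreasing coordinates. A dot denotes a first-order variation.

## 2 Feedforward neural networks and Hessian queries

Let $\theta$ collect all weights and shifts. Observing $f$ is equivalent to observing
$$F=F_\theta=\operatorname{artanh}f=W_L^\top y^{[L-1]}+\tau_L .$$
Neuron $i$ has preactivation $z_i(x)$ and entangled weight $v_i=\nabla z_i(0)$. Fix a closed cube $K_0$ centred at the origin.

**Definition 1.** A *query* is a pair $(x,\epsilon)\in K_0\times[0,1]$. For $\epsilon>0$ its answer consists of the exact values of $F$ on the stencil
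$$\{x+\epsilon k:\ k\in\mathbb Z^D,\ \|k\|_1\le2\}.$$
For $\epsilon=0$ the answer is $(F,\nabla F,\nabla^2F)(x)$. An algorithm is a Borel procedure, possibly adaptive and randomized, that makes $N_H$ queries and returns $m$ unit vectors. It is *$\delta$-accurate* if every nonzero entangled weight, once normalized, is within $\delta$ of one of these vectors up to sign.

We say that $N_H$ queries *suffice on* a set $U$ of parameters if, for every $\delta>0$, some algorithm is $\delta$-accurate with probability at least $2/3$ for every $\theta\in U$.

The stencil has $2D^2+2D+1$ points and contains the one used in [4]. The algorithm may depend on $U$, so a small set $U$ models a good initial guess.

The entangled weights of the output layer are the rows of $\nabla F(0)$. From now on, neuron indices range over the hidden layers $I_1,\dots,I_{L-1}$, and $j\succ i$ or $j\succ\ell$ means that $j$ lies in a later hidden layer. At $x=0$ put
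$$a_i=\frac{\partial F}{\partial z_i},\qquad \rho_i=\frac{g''(z_i)}{g'(z_i)}=-2\tanh z_i,\qquad \kappa_i=\frac{g'''(z_i)}{g'(z_i)}=\tfrac32\rho_i^2-2 .$$

**Proposition 2.** *For every hidden layer $\ell$,*
$$\nabla F(0)=\sum_{i\in I_\ell}a_i\otimes v_i,\qquad \nabla^2F(0)=\sum_i\rho_ia_i\otimes v_i^2. \tag{1}$$
*For a single output, let $r_i=\sum_{j\succ i}\frac{\partial z_j}{\partial z_i}\rho_ja_jv_j$. Then*
$$\nabla^3F(0)=\sum_i\big(\kappa_ia_iv_i^3+3\rho_ir_iv_i^2\big),\qquad \sum_{i\in I_\ell}r_i\otimes v_i=\sum_{j\succ\ell}\rho_ja_j\,v_j\otimes v_j. \tag{2}$$

*Proof.* The first and last identities are the chain rule through layer $\ell$. Along a line through the origin, $y_i=g(z_i)$ satisfies
$$y_i''=g'(z_i)(z_i''+\rho_iv_i^2),\qquad y_i'''=g'(z_i)(z_i'''+3\rho_iv_iz_i''+\kappa_iv_i^3).$$
Unrolling the first recursion gives the Hessian formula of [4] and $z_j''=\sum_{i\prec j}\frac{\partial z_j}{\partial z_i}\rho_iv_i^2$. The second gives $F'''=\sum_ja_j(3\rho_jv_jz_j''+\kappa_jv_j^3)$, and substitution completes the proof. ∎

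Let $V_\ell,A_\ell,R_\ell$ have the columns $v_i,a_i,r_i$, $i\in I_\ell$. With $T_\ell=\operatorname{diag}(g'(z_i))_{i\in I_\ell}W_{\ell+1}$, we have $R_{L-1}=0$ and
$$V_{\ell+1}=V_\ell T_\ell,\quad A_\ell=A_{\ell+1}T_\ell^\top,\quad R_\ell=\big(R_{\ell+1}+V_{\ell+1}\operatorname{diag}(\rho_ja_j)\big)T_\ell^\top. \tag{3}$$
The matrices $V_1,T_1,\dots,T_{L-2},A_{L-1}$ and the numbers $\rho_i\in(-2,2)$ can be prescribed freely. We shall build networks with the following case of a result of Penrose [11].

**Lemma 3.** *If $V$ and $A'$ have full row rank and $AV^\top=A'V'^\top$, then some matrix $T$ satisfies $VT=V'$ and $A'T^\top=A$.*

*Proof.* Take $T=V^\dagger V'+(\mathrm{Id}-V^\dagger V)A^\top(A'^\top)^\dagger$. ∎

## 3 Lower bounds on the number of Hessians

**Theorem 4.** *Let $U$ be any nonempty open set of parameters.*

*(i) If $n\ge2(D+1)m_L$ and $N_H\le n/(6(D+1))$, then $N_H$ queries do not suffice on $U$.*

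*(ii) If $n\ge\binom{D+2}{2}$ and $N_H\le n/(12m_L\ln(D+1))$, then $N_H$ nonadaptive queries do not suffice on $U$.*

Behind (i) is a statement about indistinguishable networks. Write $\theta=(\phi,\psi)$, where $\psi=(W_{L-1},\tau_{L-1})$ and $\phi$ collects all other parameters.

**Theorem 5.** *Under the assumptions of Theorem 4(i), almost every $\theta=(\phi,\psi)$ has constants $\delta_0,C_0>0$ with the following property. For every choice of $N_H$ queries and every $\tilde\phi$ with $\|\tilde\phi-\phi\|<\delta_0$, there is $\tilde\psi$ with $\|\tilde\psi-\psi\|\le C_0\|\tilde\phi-\phi\|$ such that $(\tilde\phi,\tilde\psi)$ and $(\phi,\psi)$ give exactly the same answers.*

Thus every small change of the first $L-2$ layers can be concealed. The essential point is that $\delta_0$ does not depend on the queries.

We first outline the proof. We compactify the set of designs so that no information is lost when points collide (Lemma 6). For each limit design, a Wronskian argument gives one network whose layer $L-1$ can move the data in every direction (Lemmas 7 and 8). Spare neurons then make almost every network work for all designs at once (Lemma 9).

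Throughout this section, $t=N_H\ge1$, $q=t(D+1)$ and $N=t(2D^2+2D+1)$.

### 3.1 Preliminaries: limits of colliding stencils

Let $K$ be a cube containing all stencils. Let $\Pi$ be the space of polynomials of degree less than $N$ in each variable, with a fixed inner product. For a list $X$ of $N$ points, let $I_Xh\in\Pi$ be the tensor product Hermite interpolant of $h$ whose nodes in the $k$-th variable are the $k$-th coordinates of $X$, with repetitions. It agrees with $h$ on $X$, and $I_X$ is the identity on $\Pi$.

Newton's formula and the Hermite–Genocchi integral for divided differences show that $I_X$ is bounded on $C^{DN}(K)$, uniformly in $X\in K^N$. They also show that $I_Xh$ is continuous in $X$ for smooth $h$, and that $I_XF_\theta$ is real analytic in $(X,\theta)$.

If $X$ lists the points of $t$ stencils and these points are distinct, let $P_X$ be the orthogonal projector on $\Pi$ whose kernel consists of the polynomials vanishing on $X$. It has rank $N$. Let $\mathcal L$ be the closure of the set of pairs $(X,P_X)$. Since $t$ queries have $q$ real parameters, $\mathcal L$ is a compact semialgebraic set of dimension at most $q$. For $\xi=(X,P)\in\mathcal L$ put
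$$E_\xi=PI_X,\qquad \Pi_\xi=\operatorname{range}P,\qquad \dim\Pi_\xi=N .$$

**Lemma 6.** *(a) To any $t$ queries one can associate $\xi\in\mathcal L$, in a Borel way, such that every smooth $h$ gives the same answers as the polynomial $E_\xi h$.*

*(b) Let $\mathcal M$ be a lower set containing $s$ unit vectors and $s'$ sums of two distinct unit vectors. For all $\xi\in\mathcal L$ and $w\in\mathbb R^D$,*
$$\dim\operatorname{span}\{E_\xi(x^\alpha e^{\langle w,x\rangle}):\alpha\in\mathcal M\}\le t(1+4s+4s').$$

*Proof.* (a) Designs with distinct points are dense. By compactness, the list $X$ of any $t$ queries therefore occurs in some $\xi\in\mathcal L$, which can be selected semialgebraically. Write $\xi=\lim\xi_k$, where the $\xi_k$ have distinct points. The function $h-E_{\xi_k}h$ vanishes on the stencils of $\xi_k$ and converges to $h-E_\xi h$ in $C^3(K)$. Pass to the limit, using finite differences for the queries with $\epsilon=0$.

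(b) Rank cannot increase in a limit, so we may assume that the points are distinct. The dimension is then the rank of the monomials $x^\alpha$ as functions on $X$, which is at most the sum of their ranks on the $t$ stencils. Their span is translation invariant, so we may centre each stencil at $0$.

Monomials involving three or more variables vanish on that stencil. Those involving exactly one given variable are supported on four of its points, and so are those involving exactly two given variables. Only $s$ variables and $s'$ pairs occur. ∎

### 3.2 Interpolation on every limit design

**Lemma 7.** *Let $\xi\in\mathcal L$. Then $\Pi_\xi$ is spanned by the elements $E_\xi(x^\alpha e^{\langle w_j,x\rangle})$*

*(a) with $|\alpha|\le1$, for a suitable set of at most $4q$ vectors $w_j$;*

*(b) with $|\alpha|\le2$, for a suitable set of at most $12t\ln(D+1)$ vectors $w_j$.*

*Proof.* We choose the $w_j$ successively. Suppose the span $S$ obtained so far has codimension $d\ge1$, and consider the analytic map
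$$G(w)=E_\xi(e^{\langle w,x\rangle})\bmod S\in\Pi_\xi/S .$$
Its derivatives are $\partial^\alpha G(w)=E_\xi(x^\alpha e^{\langle w,x\rangle})\bmod S$, and at $w=0$ they span $\Pi_\xi/S$.

We use the lower-set form of the Wronskian criterion [14]. Order multi-indices by degree and then lexicographically. Let $\mathcal M$ consist of those $\alpha$ for which $\partial^\alpha G$ is not a combination of earlier derivatives over the field of quotients of analytic functions. Then $|\mathcal M|=d$. Differentiating a dependence shows that the complement of $\mathcal M$ is closed upwards, so $\mathcal M$ is a lower set.

Choose the next vector $w$ with $\det(\partial^\alpha G(w))_{\alpha\in\mathcal M}\neq0$. Lemma 6(b) and $s'\le\binom s2$ give
$$d\le2t(1+s)^2\qquad\text{and}\qquad d\le4t(1+s+s').$$

In case (a), the codimension drops by at least $1+s\ge\sqrt{d/(2t)}$, so $\sqrt d$ drops by at least $1/(2\sqrt{2t})$. Initially $\sqrt d\le\sqrt{2t}\,(D+1)$. Hence there are at most $4t(D+1)$ steps.

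In case (b), it drops by at least $\lceil d/(4t)\rceil$. After $\lceil4t\ln((D+1)^2/2)\rceil$ steps we have $d\le4t$, and at most $4t$ further steps remain. The total is at most $12t\ln(D+1)$. ∎

Call a network, with any hidden widths, *flexible at $\xi$* if $\partial_\psi E_\xi F_\theta$ maps onto $\Pi_\xi^{m_L}$. Let $Y$ be the span of $1$ and the components of $y^{[L-2]}$, and let $o_j\in\mathbb R^{m_L}$ be the outgoing weights of $j\in I_{L-1}$. The range of this derivative is spanned by
$$E_\xi\big(o_j\,g'(z_j)\,y\big),\qquad j\in I_{L-1},\ y\in Y. \tag{4}$$
Consequently flexibility survives adding arbitrary neurons to layer $L-1$. It also survives adding neurons with zero outgoing weights to an earlier layer.

**Lemma 8.** *For every $\xi\in\mathcal L$ there is a network flexible at $\xi$ with hidden widths $n_\ell=D$ for $\ell\le L-3$ and either of the choices*

*(a) $n_{L-2}=D+4q$ and $n_{L-1}=(D+1)m_L$;*

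*(b) $n_{L-2}=\binom{D+2}2$ and $n_{L-1}=m_L\lfloor12t\ln(D+1)\rfloor$.*

*Proof.* The spanning properties in Lemma 7 are stable under small perturbations of the functions in $C^{DN}(K)$. As $\eta\downarrow0$, the following limits hold locally uniformly with all derivatives:
$$\frac{g(\eta u)}{\eta}\to u,\qquad \frac{1+g\big(\frac{u+\ln\eta}2\big)}{2\eta}\to e^u,\qquad \frac{g'(1+\eta u)-g'(1)}{\eta g''(1)}\to u,\qquad \frac{g'\big(\frac{u+\ln\eta}2\big)}{4\eta}\to e^u .$$
By the first limit, layers $1,\dots,L-3$ can pass on the coordinates $x_k$ with arbitrarily small error.

(a) By the first two limits, $Y$ can contain approximations $\tilde x_k$ of the coordinates and approximations of the exponentials in Lemma 7(a). For each output $p$, take $D+1$ neurons with outgoing weight $e_p$ and preactivations $1,1+\eta\tilde x_1,\dots,1+\eta\tilde x_D$. By the third limit, the functions in (4) span approximations of all $e_px^\alpha e^{\langle w_j,x\rangle}$ with $|\alpha|\le1$.

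(b) The products $\prod_k((e^{\eta x_k}-1)/\eta)^{\alpha_k}$ with $|\alpha|\le2$ approximate the monomials $x^\alpha$ and are combinations of $\binom{D+2}2$ exponentials. So $Y$ can contain approximations of all these monomials. For each output, the fourth limit lets the factors $g'(z_j)$ approximate multiples of the exponentials in Lemma 7(b). ∎

The next step is a dimension count in the spirit of [1, 12], applied to neurons instead of samples.

**Lemma 9.** *Under the assumptions of Theorem 4(i), almost every $\theta$ is flexible at every $\xi\in\mathcal L$.*

*Proof.* We have $D\le q\le n/6$, so the widths in Lemma 8(a) satisfy $n_\ell\le n-q$. Describe a neuron by its incoming weights and shift, together with its outgoing weights if it lies in layer $L-1$.

Call a choice of the first $\ell$ layers *extendable at $\xi$* if layers of widths $n_{\ell+1},\dots,n_{L-1}$ can complete it to a network flexible at $\xi$. The empty choice is extendable by Lemma 8. Adding neurons to layer $\ell$ preserves extendability. Moreover, extendability fails exactly where an analytic function of $\xi$ and the chosen layers vanishes. To obtain this function, sum the squares of the minors of order $Nm_L$ of $\partial_\psi E_\xi F$ and integrate over a cube of completions.

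Fix $\ell-1$ layers of width $n$ that are extendable at every $\xi$. We claim that almost every $n$-tuple $\omega$ of neurons in layer $\ell$ preserves this property. The lemma then follows by induction and Fubini's theorem.

The bad pairs $(\xi,\omega)$ form a semianalytic set. This set is a countable union of analytic manifolds [2], each of which we may assume to lie over one stratum of $\mathcal L$. Suppose its projection to $\omega$ has positive measure. By Sard's theorem the projection is a submersion at some point. Hence there is a smooth map $\omega\mapsto\xi(\omega)$ on an open set such that every $(\xi(\omega),\omega)$ is bad.

On a smaller open set this map has constant rank at most $q$. A level set $\{\xi(\omega)=\xi_0\}$ is therefore locally a graph over all but at most $q$ scalar coordinates. Along it, at least $n-q\ge n_\ell$ neurons vary freely in an open set. But the $n_\ell$-tuples extendable at $\xi_0$ are dense, because one exists and the condition is analytic. Some point of the level set thus contains an extendable $n_\ell$-tuple and is itself extendable, a contradiction. ∎

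### 3.3 Proofs of Theorems 4 and 5

Let $\theta_0$ be flexible at all points of a compact set $\mathcal L'\subseteq\mathcal L$. For $\xi\in\mathcal L'$ put $J=\partial_\psi E_\xi F_{\theta_0}$ and
$$\Xi_\xi(\phi,\psi)=\big(\phi,\ J^\dagger E_\xi F_{(\phi,\psi)}+(\mathrm{Id}-J^\dagger J)\psi\big).$$
Applying $J$ to the second component returns $E_\xi F$. By Lemma 6(a), the answers are therefore linear functions of that component.

The derivative of $\Xi_\xi$ at $\theta_0$ is block triangular with identity diagonal. By compactness, $J^\dagger$ and the first two derivatives of $\Xi_\xi$ near $\theta_0$ are bounded uniformly in $\xi$. The inverse function theorem gives arbitrarily small balls $B'\subset B$ centred at $\theta_0$, and $\delta_0>0$, such that for all $\xi\in\mathcal L'$:

- $\Xi_\xi$ is a bi-Lipschitz diffeomorphism on $B$, with constants independent of $\xi$;
- $\Xi_\xi(B)$ contains the $\delta_0$-neighbourhood of $\Xi_\xi(B')$.

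*Proof of Theorem 5.* By Lemma 9 we may take $\mathcal L'=\mathcal L$. Replace the first component of $\Xi_\xi(\theta_0)$ by $\tilde\phi$ and apply $\Xi_\xi^{-1}$. ∎

*Proof of Theorem 4(i).* Choose $\theta_0\in U$ as in Lemma 9, and $B\subset U$ on which the first column $w$ of $W_1$ is nonzero. Fix the random seed of an algorithm. Read its answers one scalar at a time, and discard any linear functional of $F$ that is a combination of earlier ones. By Lemma 6(a) and the chart above, every resulting list $\Lambda$ of functionals defines a submersion $\theta\mapsto\Lambda F_\theta$ on $B$.

Let $\nu_{\Lambda,y}$ be surface measure on the fibre $\{\Lambda F_\theta=y\}$, divided by the Jacobian. If $\lambda$ is the next functional, the coarea formula on that fibre gives, for every $y$,
$$\nu_{\Lambda,y}=\int\nu_{(\Lambda,\lambda),(y,y')}\,dy' .$$
This allows $\lambda$ to depend on $y$. By induction, Lebesgue measure on $B$ is a mixture of the measures $\nu=\nu_{\Lambda,y}$ of complete runs. On each such fibre the output of the algorithm is constant.

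In the chart $\Xi_\xi$ of a run, its fibre is the intersection of $\Xi_\xi(B)$ with an affine space containing all $\phi$-directions. Up to a constant factor, $\nu$ has a density there between two uniform positive bounds. If the fibre meets $B'$, it contains a ball of radius $\delta_0$ in this affine space. Accuracy confines $w/\|w\|$ to $2m$ fixed caps of radius $\delta$, so the accurate part has measure at most $C_1\delta\,\nu(B)$. Here $C_1$ is independent of $\delta$ and of the algorithm.

Integration over runs and seeds bounds the average success probability on $B'$ by $C_1\delta\operatorname{vol}(B)/\operatorname{vol}(B')$. This is below $2/3$ for small $\delta$. ∎

*Proof of Theorem 4(ii).* Suppose algorithms exist for a sequence $\delta_k\to0$. Their queries define probability measures $\mu_k$ on $\mathcal L$, which we may assume converge weakly to some $\mu$. By Lemma 8(b) and analyticity, for each $\xi$ almost every $\theta$ is flexible at $\xi$. Fubini's theorem gives $\theta_0\in U$, with $w\ne0$, that is flexible at $\mu$-almost every $\xi$.

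These $\xi$ form an open set. It contains a compact set $\mathcal L'$ whose relative interior has $\mu$-measure above $1/2$, so $\mu_k(\mathcal L')\ge1/2$ for large $k$. The preceding volume estimate applies to every fixed design associated with $\mathcal L'$. The average success probability on $B'$ is therefore at most $1/2+\mathcal O(\delta_k)$, a contradiction. ∎

## 4 Matching guarantees about entangled weight recovery

**Theorem 10.** *There are absolute constants $c,C>0$ such that, for $n\ge3D$ and $m_L\le D$, almost every $\theta$ has a neighbourhood on which*

*(i) one query suffices, if $m\le cDm_L$;*

*(ii) at most $Cm/D$ nonadaptive queries suffice, if $m\le cD^2$.*

Results on generic tensor decompositions do not apply directly, because (1) and (2) force linear dependences among the terms. We instead specialize to a configuration that respects these dependences and compute the tangent relations there.

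### 4.1 Preliminaries: a configuration with few tangent relations

Assume $m\le cD^2$ with $c$ small. Since $m\ge6D$, the dimension $D$ is then large. Divide each hidden layer into blocks with sizes between $D/8$ and $D/4$. Give each block $\beta$ its own five-dimensional space $\mathcal P_\beta$, and let $\mathcal P=\bigoplus_\beta\mathcal P_\beta$. Thus $\dim\mathcal P\le40m/D$.

Put $k=\lfloor D/40\rfloor$, and let $\mathcal Q=\mathcal Q_1\oplus\mathcal Q_2$ be a further space with
$$D/2\le\dim\mathcal Q\le D,\qquad \dim\mathcal Q_1=2\lceil m/k\rceil .$$
We regard the elements of $\mathcal P\oplus\mathcal Q$ as linear forms. For small $c$,
$$m\le\tbinom{k+1}2,\qquad \max\{\dim\mathcal Q_1+2k,\ 8m/D,\ 10\}\le D/8-5. \tag{5}$$

**Lemma 11.** *For all blocks $\beta$ and $i\in\beta$ one can choose $v_i\in\mathcal Q$, $r_i\in\mathcal P_\beta$, and nonzero numbers $\zeta_i$ and $\rho_i\in(-2,2)$, with these properties.*

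*(a) $\sum_{i\in\beta}r_i\otimes v_i=0$ for each block. The $v_i$ of each layer span $\mathcal Q$. The squares $v_i^2$ of all hidden neurons are linearly independent.*

*(b) If $b_i,h_i\in\mathcal P\oplus\mathcal Q$ and $\sum_i(b_iv_i^2+r_iv_ih_i)\in\operatorname{Sym}^3\mathcal Q_2$, then there are scalars $s_i$ and one form $h_\beta$ per block with*
$$b_i=-s_ir_i,\qquad h_i=s_iv_i+h_\beta\qquad(i\in\beta). \tag{6}$$

*(c) If $h\in\mathcal P\oplus\mathcal Q$ and $\sum_{i\in\beta}r_i\otimes(s_iv_i+h/\rho_i)=0$, then $h=0$ and $s_i$ is constant on $\beta$.*

*(d) In each layer the vectors $u_\beta=\sum_{i\in\beta}\zeta_iv_i$ are linearly independent. Their sum $u$ is the same for all layers.*

*Proof.* Identify $\mathcal P_\beta$ with $\mathbb R^5$. In a block of size $d+5$, choose $d$ generic pairs $(r_i,v_i)$ and write $x_i=v_i$ for these. Define the five remaining neurons $\bar1,\dots,\bar5$ by
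$$r_{\bar p}=-e_p,\qquad v_{\bar p}=\sum_{i\le d}r_{ip}x_i .$$
The first two assertions of (a) follow. The spans $\mathcal Q_\beta$ of the $x_i$ in two different blocks intersect trivially.

In any fixed quotient of $\mathcal Q$ of dimension at most $d$, the images of the $d+5$ vectors are generic: every tuple whose first $d$ entries span the quotient can occur. Use quotients of dimension $k$ and (5). It follows that all squares are independent, and that the squares outside $\beta$ remain independent modulo $\mathcal Q_\beta$.

We call the solutions (6) trivial. Each assertion below about a linear system is a maximal rank condition, so one example proves it for generic choices. For (b), split the relation by its degree in the variables of $\mathcal P$.

**Degree zero.** We show that $\sum_ib_iv_i^2\in\operatorname{Sym}^3\mathcal Q_2$ with $b_i\in\mathcal Q$ forces $b_i=0$. It is enough to prove this after setting all but $2k$ coordinates of $\mathcal Q_2$ to zero, for every choice of these coordinates. By (5), the $v_i$ are then generic.

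For an example, write $v_i=v_i'+v_i''$ and $b_i=b_i'+b_i''$ according to $\mathcal Q_1\oplus\mathcal Q_2$. Divide the neurons into groups of size at most $k$, and give each group its own coordinate plane of $\mathcal Q_1$. Choose its $v_i'$ pairwise independent in that plane, and all $v_i''$ generic. The part of degree one in $\mathcal Q_1$ reads
$$\sum_i\big(b_i'\,v_i''^2+2v_i'v_i''b_i''\big)=0 .$$
Take the component in one group's plane and reduce modulo that group's $v_i''$. The other squares remain independent, so every $b_i'$ lies in its own group's plane.

Now extend the $v_i''$ of one group to a basis. The mixed monomials give $b_i''=s_iv_i''$, by pairwise independence of the $v_i'$. The squares then give $b_i'=-2s_iv_i'$. The part of degree two in $\mathcal Q_1$ becomes $-3\sum_is_iv_i'^2v_i''=0$, which forces $s_i=0$.

For the remaining computations inside a block we use the following example. Ten of the $r_i$ are the vectors $e_p+e_{p'}$, $p<p'$, and we call their indices *edges*. The other $r_i$, $i\le d$, have no zero entry and are pairwise independent.

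**Degree one.** Here $b_i\in\mathcal P$ and $h_i\in\mathcal Q$. Reducing the $\mathcal P_\beta$-component modulo $\mathcal Q_\beta$ shows that each $b_i$ lies in the space of its own block. The relation therefore splits into blocks.

Extend the $x_i$ of one block to a basis of $\mathcal Q$, and put $r_j=0$, $h_j=0$ for the new indices. Let $h_{ij}$ be the $x_j$-coefficient of $h_i$. Let $\nu_j\in\mathbb R^5$ collect the $x_j$-coefficients of $h_{\bar1},\dots,h_{\bar5}$, and let $M=(b_{\bar1}|\cdots|b_{\bar5})$. With $\circ$ the entrywise product, the coefficient of $x_ix_j$, $i\ne j$, gives
$$2M(r_i\circ r_j)+h_{ij}r_i+h_{ji}r_j=r_i\circ\nu_j+r_j\circ\nu_i. \tag{7}$$

For disjoint edges $i,j$, equation (7) shows that $\nu_j$ is constant on the two points of $i$. Hence $\nu_j$ is constant off the edge $j$. Subtracting a trivial solution with $h_\beta$ proportional to $x_j$, we may assume that $\nu_j$ is supported on $j$.

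For edges $i,j$ meeting in $p$, equation (7) becomes
$$2Me_p+h_{ij}r_i+h_{ji}r_j=(\nu_{ip}+\nu_{jp})e_p .$$
Thus $Me_p$ is supported on the union of any two edges through $p$, so $M$ is diagonal. Subtract trivial solutions with suitable $s_{\bar p}$ to obtain $M=0$. Each $\nu_j$ remains supported on $j$. Now $h_{ij}=h_{ji}=0$ and $\nu_{ip}+\nu_{jp}=0$ for any two of the four edges through $p$. Hence $\nu_i=0$ for every edge.

If $j$ is not an edge, then $r_j$ is zero or has full support. Comparing supports in (7), for every edge $i$, shows that $\nu_j$ is constant. Another trivial solution makes it zero. Equation (7) now gives $h_{ij}=0$ for all $i\ne j$, and the coefficient of $x_i^2$ gives $b_i=-h_{ii}r_i$. This remaining solution is trivial.

**Degree two.** Here $\sum_ir_ih_iv_i=0$ with $h_i\in\mathcal P$, and we must show that $h_i$ is constant on blocks. It is enough to prove this after setting to zero all variables of $\mathcal P$ outside two arbitrary blocks. Only those two blocks then contribute. Their sums vanish separately, since their spaces $\mathcal Q_\beta$ intersect trivially.

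In the example, the coefficient of $x_i$ is $r_ih_i-\sum_pr_{ip}e_ph_{\bar p}=0$. For an edge it shows that $h_{\bar p}-h_{\bar p'}$ is a multiple of $e_p+e_{p'}$. The three edge vectors of a triangle are independent, so all $h_{\bar p}$ coincide. Every $h_i$ then equals their common value. This proves (b).

**Proof of (c).** In the example, choose $\rho$ so that $\gamma=\sum_{i\in\beta}r_i/\rho_i$ has full support and is parallel to no $r_i$. The relation forces $h=\sum_{i\le d}\lambda_ix_i$ and
$$\lambda_i\gamma+s_ir_i-(s_{\bar1},\dots,s_{\bar5})\circ r_i=0 .$$
The edges give $\lambda_i=0$ and $s_i=s_{\bar p}=s_{\bar p'}$. For the other indices, independence of $\gamma$ and $r_i$ gives the claim. A common scaling puts all $\rho_i$ in $(-2,2)$.

**Proof of (d).** By (5), the number of blocks is at most $\dim\mathcal Q_\beta$. So in each layer a generic $\zeta$ has nonzero entries and gives independent $u_\beta$. The corresponding sums fill an open dense subset of $\mathcal Q$. Choose $u$ in all these subsets. ∎

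### 4.2 Proof of Theorem 10

Let $\mathcal D(\theta)$ be a list of derivatives of $F$ at $0$ that includes $\nabla F(0)$. Suppose that, for almost every $\theta$,
$$\dot{\mathcal D}=0\quad\Longrightarrow\quad \dot v_i\in\mathbb Rv_i\ \text{ for all } i. \tag{8}$$
Near almost every $\theta$, the analytic map $\mathcal D$ has constant rank and all entangled weights are nonzero. By the constant rank theorem and (8), the normalized entangled weights are then Lipschitz functions of $\mathcal D$ on a small neighbourhood. Any queries that approximate $\mathcal D$ arbitrarily well therefore suffice there.

In each part we define an auxiliary map $\Psi$ that is invariant under one rescaling per neuron. We deduce (8) from the condition

**(R)** the kernel of $d\Psi$ consists only of the infinitesimal rescalings.

This condition is open and is expressed by the nonvanishing of a minor. By analyticity it holds for almost every network once it holds for one.

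**Part (i).** One stencil at $0$ with small step approximates $\mathcal D=(\nabla F(0),\nabla^2F(0))$. Take $\mathcal Q=\mathbb R^D$. For small $c$ we have $m_L\ge\dim\mathcal P+1$, and we use only that many outputs. Define
$$\Psi(v,a,\rho)=\Big(\sum_i\rho_ia_i\otimes v_i^2,\ \Big(\sum_{i\in I_\ell}a_i\otimes v_i\Big)_{\ell}\Big),$$
with rescalings $(sv_i,a_i/s,\rho_i/s)$. By (1), condition (R) implies (8).

Take the configuration of Lemma 11 with $a_i=(r_i,\zeta_i)$, and a vector in the kernel of $d\Psi$. Apply (b) to $b_i=\dot\rho_ir_i+\rho_i\dot r_i$ and $h_i=2\rho_i\dot v_i$. After subtracting rescalings,
$$\dot v_i=h_\beta/(2\rho_i),\qquad \dot r_i=-(\dot\rho_i/\rho_i)r_i .$$
The $\mathcal P_\beta$-component of the layer equation and (c) give $h_\beta=0$ and $\dot\rho_i=s_\beta\rho_i$, with one scalar per block. In the last output, independence of the squares gives $\dot\zeta_i=-s_\beta\zeta_i$. The layer equations become $\sum_\beta s_\beta u_\beta=0$, so $s_\beta=0$ by (d). Hence (R) holds.

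The matrices $V_\ell$ have full rank, and $A_\ell V_\ell^\top$ is independent of $\ell$. Perturb the rows of $A_\ell$ within $\ker V_\ell$ to give it full row rank. This preserves (R), and Lemma 3 with (3) realizes the perturbed configuration by a network.

**Part (ii).** Split the coordinates as $\mathbb R^D=\mathcal P\oplus\mathcal Q_1\oplus\mathcal Q_2$, and let $\pi$ be reduction modulo $\operatorname{Sym}^3\mathcal Q_2$. Query at $0$ and at a small multiple of each coordinate vector of $\mathcal P\oplus\mathcal Q_1$, with still smaller steps. These $\mathcal O(m/D)$ queries approximate
$$\mathcal D=(\nabla F(0),\nabla^2F(0),\pi\nabla^3F(0)).$$
To prove (8) we use only the first output.

Call the layers $\ell\le L-2$ and their neurons *early*. Take variables $(v_i,\sigma_i,\alpha_i)$ for all hidden neurons, and $(\rho_i,r_i)$ with $\rho_i\neq0$ for the early ones. For $\eta\ge0$, let $\Psi^\eta$ have the components
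$$\Psi_1=\pi\Big(\sum_i\alpha_iv_i^3+3\sum_{i\text{ early}}\rho_ir_iv_i^2\Big),\qquad \Psi_2=\sum_i\sigma_iv_i^2,$$
and, for each early layer,
$$\Psi_{3,\ell}=\sum_{i\in I_\ell}\frac{\sigma_i}{\rho_i}v_i,\qquad \Psi_{4,\ell}=\sum_{i\in I_\ell}r_i\otimes v_i-\eta^2H_\ell,\qquad H_\ell=\sum_{j\succ\ell}\sigma_jv_j\otimes v_j .$$
The rescalings are $(sv_i,s^{-2}\sigma_i,s^{-3}\alpha_i,\rho_i/s,r_i/s)$.

A network gives a point with $\sigma_i=\rho_ia_i$ and $\alpha_i=\kappa_ia_i$. By Proposition 2, $\Psi^1$ there consists of entries of $\mathcal D$ and zeros, so (R) for $\Psi^1$ implies (8). For $\eta>0$, the substitution
$$(\rho,\sigma,r)\mapsto(\eta\rho,\eta\sigma,r/\eta) \tag{9}$$
turns $\Psi^1$ into $\Psi^\eta$, up to nonzero factors in its components.

*Condition (R) for $\Psi^0$.* Take the configuration of Lemma 11 with $\sigma_i=\rho_i\zeta_i$ and $\alpha_i=-2\zeta_i$, and a kernel vector. Apply (b) to $d\Psi_1$, with
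$$b_i=\tfrac13\dot\alpha_iv_i+\alpha_i\dot v_i+\dot\rho_ir_i+\rho_i\dot r_i,\qquad h_i=2\rho_i\dot v_i$$
for early neurons. In layer $L-1$, omit the last two terms of $b_i$ and put $h_i=0$.

In that layer, (6) forces $s_i=0$ because the $v_i$ are pairwise independent. Thus $b_i=0$, and a rescaling makes $\dot v_i=0$ and $\dot\alpha_i=0$. For early neurons, rescalings reduce us to $b_i=0$ and $\dot v_i=h_\beta/(2\rho_i)$.

The $\mathcal P_\beta\otimes\mathcal P$-component of $d\Psi_{4,\ell}$, together with (c), shows that $h_\beta\in\mathcal Q$. The $\mathcal P$-component of $\dot r_i$ is therefore $-(\dot\rho_i/\rho_i)r_i$. The $\mathcal P_\beta\otimes\mathcal Q$-component and (c) now give $h_\beta=0$ and $\dot\rho_i=s_\beta\rho_i$.

So all $\dot v_i$ vanish. Then $d\Psi_2$ gives $\dot\sigma_i=0$, and $d\Psi_{3,\ell}$ with (d) gives $\dot\rho_i=0$. Finally $\dot r_i=-\dot\alpha_iv_i/(3\rho_i)$, so $d\Psi_{4,\ell}$ and independence of the squares give $\dot\alpha_i=0$ and $\dot r_i=0$.

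*Realization by a network.* For early layers we have $R_\ell V_\ell^\top=0$, and for all layers $V_\ell\zeta_\ell=u$, where $\zeta_\ell=(\zeta_i)_{i\in I_\ell}$. We make three small perturbations that preserve these identities and (R). They are possible because $n\ge3D$.

1. Move the rows of each $V_\ell$ orthogonally to $\zeta_\ell$ and to the rows of $R_\ell$, so that $V_\ell$ has rank $D$.
2. For early layers, move the rows of $R_\ell$ within $\ker V_\ell$, so that together with $\zeta_\ell^\top$ they are independent.
3. Move $\rho$ in layer $L-1$, keeping $\sigma_i=\rho_i\zeta_i$, so that $(1/\rho_i)_i$ is outside the row space of $V_{L-1}$. Then $\zeta_{L-1}^\top$ and the rows of $V_{L-1}\operatorname{diag}(\sigma_i)$ are independent.

Put $R_{L-1}^\eta=0$, and $R_\ell^\eta=R_\ell+\eta^2H_\ell(V_\ell^\top)^\dagger$ for early layers. Then $R_\ell^\eta V_\ell^\top=\eta^2H_\ell$. For small $\eta>0$, Lemma 3 applies to $V=V_\ell$, $V'=V_{\ell+1}$ and
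$$A=\begin{pmatrix}\zeta_\ell^\top\\ R_\ell^\eta\end{pmatrix},\qquad A'=\begin{pmatrix}\zeta_{\ell+1}^\top\\ R_{\ell+1}^\eta+\eta^2V_{\ell+1}\operatorname{diag}(\sigma_j)\end{pmatrix}.$$
By (3) we obtain a network with entangled weights $v_i$, coefficients $a_i=\zeta_i$, ratios $g''/g'=\eta\rho_i$, and matrices $R_\ell^\eta/\eta$ in place of $R_\ell$. After undoing (9), its variables converge to the perturbed configuration as $\eta\to0$, since $\kappa_i\to-2$. By openness, (R) holds for this network when $\eta$ is small. ∎

## 5 Conclusion and outlook

The scale $D\times m_L$, observed in [4] for one algorithm, marks a transition in the information carried by Hessians. Below it one Hessian determines the entangled weights locally. Above it the last hidden layer conceals the earlier layers from every method until order $m/D$ Hessians have been sampled. Several questions remain open.

- Our lower bounds concern arbitrary accuracy, and $\delta_0$ is not explicit. Coarse estimates may be cheaper. Also, the experiments of [4] use more than $m/D$ Hessians, so Theorem 4 does not by itself explain their breakdown.
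- Theorem 10 is local and makes no claim about running time. We do not know whether an efficient algorithm without an initial guess attains the same counts.
- Lemma 6(b) uses the shape of the stencil. We do not know whether $\Omega(mD)$ evaluations remain necessary above the transition for arbitrary sample points in a bounded domain.
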